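# A SHORT ANALYSIS OF SUB-DATA SELECTION IN KERNEL LEARNING, WITH CORRECTED RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper re-examines kernel ridge regression on a subsample drawn separately for each test point. The main theorem of *Optimal Sub-data Selection for Nonparametric Function Estimation in Kernel Learning with Large-Scale Data* asserts three convergence rates, indexed by an exponent $\beta$. It cannot be proved as printed: its hypothesis forces $\beta=0$, and for $\beta=0$ we give counterexamples. We give short proofs of two corrected statements. The first recovers all three rates in the idealized model behind the original proof, with the exponent in the hypothesis doubled, and shows that they are sharp. The second proves the printed rate and tuning for $\beta=0$ under resampling from finite data, with added conditions. Both rest on one pointwise inequality whose main probabilistic input is the variance of a sample mean.

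## 1 INTRODUCTION

A direct kernel ridge fit to $N$ observations takes order $N^3$ operations, so large data sets call for some reduction. One may compress the kernel matrix (Williams & Seeger, 2001), split the data (Zhang et al., 2015), or keep a subsample. Vayness & Sangnier (2026) optimize subsampling probabilities for a reweighted estimator whose penalty has a positive limit. Anonymous (n.d.), cited below as [A], instead draws $n$ observations for each test point. Its main result, Theorem 2, asserts rates as fast as $n^{-1}$.

Rates for a single random design are usually derived from resolvent identities and concentration in Hilbert space (Smale & Zhou, 2007; Caponnetto & De Vito, 2007). The simplest treatment we know is that of Mourtada & Rosasco (2022), which combines exchangeability, rank-one updates and operator convexity. It exchanges the test point with a training point, which is not possible when the design depends on the test point.

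The aim of this paper is a short proof of the rates in [A]. **We do not prove its Theorem 2 as printed, because that statement is false** (Proposition 1). Theorems 2 and 3 below are corrected versions, and they carry additional hypotheses. We also prove the full-data rate of [A] on exactly the range where it holds.

On the technical side, we apply the classical resolvent identity to the equivalent kernel (Silverman, 1984) at one test point, and square it. This single step controls both the noise and the random part of the bias. For independent observations it needs no tail inequality, operator convexity, exchangeability or absorption of a remainder. The ingredients are not new. In particular, ridge weights are compared with population weights in work on covariate balancing (Hirshberg et al., 2019). To handle repeated observations we borrow the rank-one update used by Mourtada & Rosasco.

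Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix and use no result of [A].

## 2 Regularized Estimation in an RKHS

Let $y_i=f_0(X_i)+\epsilon_i$ for $i\le N$. The $X_i$ are i.i.d. with law $\mu$. The errors are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2$. The kernel has the pointwise expansion
$$K(x,z)=\sum_{j\ge1}\lambda_j\psi_j(x)\psi_j(z),\qquad \lambda_j\asymp j^{-k},\quad k>1,$$
with $\psi_j$ orthonormal in $L^2(\mu)$. The functions $\sqrt{\lambda_j}\psi_j$ form an orthonormal basis of the reproducing kernel Hilbert space (RKHS) $\mathscr H_K$, and $f_0=\sum_jc_j\psi_j\in\mathscr H_K$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_K$ for the inner product and norm of $\mathscr H_K$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_xK(x,x)$. A measure $\nu$ with $\int K(z,z)\,d\nu<\infty$ defines a positive operator
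$$\Sigma_\nu g=\int g(z)K_z\,d\nu(z),\qquad \langle g,\Sigma_\nu g\rangle=\int g^2d\nu .$$

### 2.1 The Sub-data Estimator

For each test point $x$, draw pairs $(Z_s,y_s^*)$, $s\le n$. For a deterministic $\lambda>0$, let $\hat f(x)$ be the value at $x$ of the minimizer of
$$\frac1n\sum_{s=1}^n\{y_s^*-f(Z_s)\}^2+\lambda\|f\|_K^2 .$$
The draws for different $x$ may be coupled in any jointly measurable way. We consider two schemes.

* **Fresh sampling.** The $Z_s$ are i.i.d. from a law $\nu_x$, and each has its own independent error. Set $\theta=1$. The full-data estimator is the case $\nu_x=\mu$, $n=N$.
* **Resampling.** The pairs are drawn from the data with replacement, with probabilities $\omega_i(x)$ that depend only on $x$ and the covariates. Set $\nu_x=\sum_i\omega_i(x)\delta_{X_i}$ and $\theta=1+n\max_i\omega_i(x)$.

The method of [A] resamples. Given clusters $\mathcal C_1,\dots,\mathcal C_L$ with centers $C_l$ and sizes $N_l$, and $\mathbf K_c=(K(C_l,C_m))_{l,m}$, it uses
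$$\alpha(x)=(\mathbf K_c+L\rho\mathbf I)^{-1}\big(K(x,C_l)\big)_{l\le L},\qquad \omega_i(x)=\frac{|\alpha_l(x)|}{N_l\|\alpha(x)\|_1}\quad(i\in\mathcal C_l),\tag{1}$$
with $\rho=\lambda$. If $\alpha(x)=0$, we take uniform weights.

## 3 Theoretical Results

Define the equivalent kernel $h_x=(\Sigma_{\nu_x}+\lambda)^{-1}K_x$ and the quantities
$$b(x)=\lambda\langle f_0,h_x\rangle,\qquad V(x)=\int h_x^2\,d\nu_x,\qquad W(x)=\int K(z,z)h_x(z)^2\,d\nu_x(z),$$
$$D(x)=h_x(x)=V(x)+\lambda\|h_x\|_K^2 .$$
The deterministic error is $-b$, and the stochastic error is $\hat f-f_0+b$.

**Lemma 1.** *Let $W(x)<\infty$. Under fresh sampling, and under resampling conditionally on the covariates,*
$$\mathbb E\{\hat f(x)-f_0(x)+b(x)\}^2\le\frac{\|f_0\|_K^2W(x)}n+\frac{\theta\sigma^2}n\Big\{2V(x)+\frac{W(x)}{n\lambda}\Big\}.$$
*Under fresh sampling, also $\operatorname{Var}\hat f(x)\ge\frac{\sigma^2}{2n}\{V(x)-W(x)/(n\lambda)\}$.*

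Suppose $\kappa<\infty$ and $n\lambda\gtrsim1$. Since $W\le\kappa V\le\kappa D$, the lemma and Cauchy–Schwarz give
$$\mathbb E\{\hat f(x)-f_0(x)+b(x)\}^2\lesssim(\|f_0\|_K^2+\theta\sigma^2)\frac{D(x)}n,\qquad b(x)^2\le\lambda\|f_0\|_K^2D(x).\tag{2}$$

### 3.1 Rate and Tuning for the Full Data

**Theorem 1.** *Assume $\sup_j\mathbb E\psi_j^4(X)<\infty$ or $\kappa<\infty$. Let $c_j^2/\lambda_j\asymp j^{-a}$ with $a>1$, and let $\lambda\asymp N^{-k/(k+a)}$. The full-data estimator satisfies*
$$\|\hat f-f_0\|^2=O_p\big(N^{-(k+a-1)/(k+a)}\big)$$
*if and only if $a<k+1$.*

Theorem 1 of [A] asserts this rate for every $a>1$. The restriction is the known saturation of ridge regression (see Li et al., 2024).

### 3.2 Rate and Tuning for Sub-data

Put $\omega_{x,j}=\mathbb E\int\psi_j^2\,d\nu_x$ and
$$R_n(\gamma)=\begin{cases}n^{-k/(k+1-\gamma)},&0\le\gamma<1,\\ n^{-1}\log n,&\gamma=1,\\ n^{-1},&\gamma>1.\end{cases}$$
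Theorem 2 of [A] concerns the weights (1). It assumes that $\mu$ has a density, that $\mathbb E\psi_j^4(X)<\infty$, and that $\omega_{x,j}\asymp j^\beta$ with $0\le\beta<k$. Its conclusion is $\|\hat f-f_0\|^2=O_p(R_n(2\beta))$. For $\beta=0$, its tuning is $\lambda\asymp n^{-k/(k+1)}$.

**Proposition 1.** *(i) Under resampling, $\omega_{x,j}\le N$ for all $j$. Hence $\omega_{x,j}\asymp j^\beta$ is impossible for $\beta>0$.*

*In the next two parts, $\mu$ is uniform on the unit interval, the errors are standard Gaussian, $k=2$, the $\psi_j$ are uniformly bounded, and the weights are (1) with $\rho=\lambda$. Moreover, $\omega_{x,j}\asymp1$ uniformly in $x$, $j$ and large $N$.*

*(ii) There are a continuous kernel and an $f_0\in\mathscr H_K$ for which K-means with $L=2$ gives an inconsistent estimator as $N\to\infty$, for every choice of $n$ and $\lambda$.*

*(iii) There are a kernel and a clustering with $L\asymp n^{1/3}$ such that, if $\lambda\asymp n^{-2/3}$ and $n\le N\le n^{1.05}$, then $n^{2/3}\|\hat f-f_0\|^2\to\infty$ in probability for every $f_0$.*

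To give positive exponents a meaning, we pass to fresh sampling. We also state as hypotheses two simplifications made in Appendix B of [A]. That proof discards the integrals of $\psi_j\psi_l$ for $j\ne l$, and it treats $\omega_{x,j}$ as free of $x$ inside a signed series.

**Theorem 2.** *Consider fresh sampling with $\kappa<\infty$. Assume that the $\psi_j$ are orthogonal in each $L^2(\nu_x)$, and that $\omega_{x,j}\asymp j^\gamma$ uniformly in $x$, with $\gamma\ge0$.*

* *If $\gamma<1$, assume that $\omega_{x,j}$ does not depend on $x$, and take $\lambda\asymp n^{-(k-\gamma)/(k+1-\gamma)}$.*
* *If $\gamma\ge1$, take $\lambda\asymp n^{-1}$.*

*Then every $f_0\in\mathscr H_K$ satisfies*
$$\mathbb E\|\hat f-f_0\|^2\lesssim(\|f_0\|_K^2+\sigma^2)R_n(\gamma).$$
*If $\sigma>0$, no $\lambda\in[2\kappa/n,1]$ gives a smaller order uniformly over $\|f_0\|_K\le1$.*

The three printed rates therefore hold when $\omega_{x,j}\asymp j^{2\beta}$. With the printed exponent $\gamma=\beta$, the sharp order is $R_n(\beta)$, which is slower for $0<\beta\le1$. The discrepancy arises in Section B.1.1 of [A]. There the $j$-th score is given variance of order $1/n$, whereas the noise alone contributes order $\omega_{x,j}/n$.

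We now return to finite data, where only $\beta=0$ can occur. No orthogonality under $\nu_x$ is assumed.

**Theorem 3.** *Consider resampling with $\kappa<\infty$, $n\le N$ and $\lambda\asymp n^{-k/(k+1)}$. Fix $\delta\in(0,1)$. Assume that, with probability tending to one,*
$$\frac\delta N\le\omega_i(x)\le\frac1{\delta n}\quad\text{for all }i,x,\tag{3}$$
*and the weights are constant on each cluster, with every $N_l\ge\delta N$. Then every $f_0\in\mathscr H_K$ satisfies*
$$\|\hat f-f_0\|^2=O_p(n^{-k/(k+1)}).$$
*If $\sum_jjc_j^2/\lambda_j<\infty$, the conditions on the clusters can be omitted.*

When all $N_l\ge\delta N$ and $\delta\le1/2$, averaging (1) with uniform weights ensures (3). This is the defensive mixture of Hesterberg (1995). Neither inequality in (3) can simply be deleted (Appendix E).

Finally, the weights (1) can attain the parametric rate when $\rho$ is chosen separately from $\lambda$.

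**Proposition 2.** *Let $\kappa<\infty$ and $\lambda=1/n$, and use (1) with any $\rho\ge0$ for which the inverse exists. Put $r(x)=\|K_x-\sum_l\alpha_l(x)N_l^{-1}\sum_{i\in\mathcal C_l}K_{X_i}\|_K$. Conditionally on the covariates,*
$$\mathbb E\{\hat f(x)-f_0(x)\}^2\lesssim(\|f_0\|_K^2+\theta\sigma^2)\{\|\alpha(x)\|_1^2/n+r(x)^2\}.$$
*In particular, let $K(x,z)=\min(x,z)$ with $\mu$ uniform on $[0,1]$. Take as clusters $n$ equal intervals with their midpoints as centers. If $\rho=0$ and $N\ge2n^2$, then $\|\hat f-f_0\|^2=O_p(n^{-1})$.*

The role of $\|\alpha\|_1$ goes back to Elfving (1952). For the tuning $\lambda\asymp1/n$ in pointwise estimation, see Tuo & Zou (2024).

## 4 Discussion

Lemma 1 controls the stochastic error for any design that depends on the test point. The counterexamples show that the diagonal moments $\omega_{x,j}$ are not enough to guarantee a rate. Their growth is also unnecessary for a gain: in the example of Proposition 2 the eigenfunctions are sines, so $\omega_{x,j}\le2$. The gain there comes from sampling close to $x$.

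Our sub-data results assume a bounded kernel, as holds in all the experiments of [A]. We do not settle whether the unmodified weights (1) attain $n^{-k/(k+1)}$ for general kernels when both $L$ and $N/n$ grow rapidly.

## REFERENCES

Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under review, n.d.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7:331–368, 2007.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23:255–262, 1952.

T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37:185–194, 1995.

D. A. Hirshberg, A. Maleki, and J. R. Zubizarreta. Minimax linear estimation of the retargeted mean. arXiv:1901.10296, 2019.

Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. arXiv:2405.09362, 2024.

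J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

D. Pollard. Strong consistency of k-means clustering. *Ann. Statist.*, 9:135–140, 1981.

B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12:898–916, 1984.

S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 26:153–172, 2007.

R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *Advances in Neural Information Processing Systems*, 2001.

Y. Zhang, J. Duchi, and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, 16:3299–3340, 2015.

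## A PROOF OF THEOREM 1

Put $q_j=\lambda_j/(\lambda_j+\lambda)$ and $J=\lambda^{-1/k}$. Splitting the sum at $J$ gives $\sum_jq_j\lesssim J$. Here $h_x=\sum_jq_j\psi_j(x)\psi_j$, so
$$\int V\,d\mu=\sum_jq_j^2\lesssim J,\qquad\int W\,d\mu=\sum_jq_j^2\,\mathbb E\{K(X,X)\psi_j^2(X)\}\lesssim J.$$
The last expectation is at most $\kappa$, and also at most $(\sum_l\lambda_l)\sup_l\mathbb E\psi_l^4(X)$. Lemma 1 now gives $\|\hat f-f_0+b\|^2=O_p(J/N)$, and $J/N\asymp J^{1-k-a}$ is the stated rate.

Since $b=\sum_j(1-q_j)c_j\psi_j$,
$$\|b\|^2\asymp J^{-2k}\sum_{j\le J}j^{k-a}+\sum_{j>J}j^{-k-a}.$$
The ratio of this to $J^{1-k-a}$ is bounded if $a<k+1$ and tends to infinity otherwise. The triangle inequality gives both directions. ∎

## B PROOF OF THEOREM 2

### B.1 Stochastic Error

Since $\sum_j\lambda_j\omega_{x,j}=\int K(z,z)\,d\nu_x\le\kappa$, we have $\gamma<k-1$. Orthogonality gives $\Sigma_{\nu_x}\psi_j=\lambda_j\omega_{x,j}\psi_j$. Hence
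$$h_x=\sum_j\frac{\psi_j(x)\,\psi_j}{\omega_{x,j}+\lambda/\lambda_j},\qquad V(x)=\sum_j\frac{\omega_{x,j}\psi_j(x)^2}{(\omega_{x,j}+\lambda/\lambda_j)^2},\qquad b(x)=\sum_j\frac{\lambda c_j\psi_j(x)}{\lambda_j\omega_{x,j}+\lambda}.$$
Let $J=\lambda^{-1/(k-\gamma)}$ and $S=\sum_{j\le J}j^{-\gamma}$. Splitting at $J$ gives
$$S\lesssim\int V\,d\mu\le\int D\,d\mu\lesssim S+\lambda^{-1}J^{1-k}=S+J^{1-\gamma}\lesssim S.$$
By (2), $\mathbb E\|\hat f-f_0+b\|^2\lesssim(\|f_0\|_K^2+\sigma^2)S/n$.

### B.2 Deterministic Error and Tuning

If $\gamma\ge1$, then (2) gives $\|b\|^2\lesssim\|f_0\|_K^2S/n$. We have $S\asymp\log n$ for $\gamma=1$ and $S\asymp1$ for $\gamma>1$, as required.

If $\gamma<1$, then $k>1+\gamma>2\gamma$, so $2(k-\gamma)>k$. Parseval's identity gives
$$\|b\|^2\lesssim\|f_0\|_K^2\sup_jj^{-k}\min\{1,(j/J)^{2(k-\gamma)}\}\le\|f_0\|_K^2J^{-k}.$$
The stated tuning has $J\asymp n^{1/(k+1-\gamma)}$, so $J^{-k}\asymp S/n\asymp R_n(\gamma)$.

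### B.3 Sharpness

Let $2\kappa/n\le\lambda\le1$. The variance bound in Lemma 1 gives $\mathbb E\|\hat f-f_0\|^2\gtrsim S/n$ for every $f_0$. For $f_0=\sqrt{\lambda_j}\psi_j$ with $j=\lceil J\rceil$, we also have
$$J^{-k}\lesssim\|b\|^2\lesssim\mathbb E\|\hat f-f_0\|^2+S/n\lesssim\mathbb E\|\hat f-f_0\|^2.$$
Finally, $\inf_{J\ge1}(J^{-k}+S/n)\asymp R_n(\gamma)$. ∎

The hypotheses can be met for every $0\le\gamma<k-1$. Let $\mu$ be uniform on $(0,1]^2$, let $A_j=(2^{-j},2^{1-j}]$, and let $r_j$ be the Rademacher functions. Take $\lambda_j=j^{-k}$ and $\psi_j(u,v)\propto\{1+j^k1_{A_j}(u)\}^{1/2}r_j(v)$. Let $\nu_x$ spread mass proportional to $j^{\gamma-k}$ uniformly over $A_j\times(0,1]$. Then the $\psi_j$ are orthogonal under both laws, $\omega_{x,j}\asymp j^\gamma$, $\kappa<\infty$ and $\sup_j\mathbb E\psi_j^4(X)<\infty$.

## C PROOF OF THEOREM 3

### C.1 Stochastic Error

Let $\mu_N$ be the empirical law of the covariates, and keep $q_j=\lambda_j/(\lambda_j+\lambda)$. For $g=\sum_jg_j\psi_j$, put
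$$|g|_\lambda^2=\langle g,(\Sigma_\mu+\lambda)g\rangle=\sum_jg_j^2/q_j.$$
We first make a standard comparison of norms, in the manner of Caponnetto & De Vito (2007). Let $T$ be the Hilbert–Schmidt norm of $(\Sigma_{\mu_N}-\Sigma_\mu)(\Sigma_\mu+\lambda)^{-1/2}$. Summing variances over the basis $\sqrt{\lambda_j}\psi_j$ gives
$$\mathbb ET^2\le\frac\kappa N\sum_jq_j\lesssim\frac{\lambda^{-1/k}}n\asymp\lambda.$$
Also,
$$|g|_\lambda^2\le\langle g,(\Sigma_{\mu_N}+\lambda)g\rangle+T|g|_\lambda\|g\|_K,$$
and the last term is at most $\frac12|g|_\lambda^2+\frac12T^2\|g\|_K^2$. Therefore, for every finite measure $\nu\ge\delta\mu_N$,
$$\|g\|^2\le|g|_\lambda^2\le M\langle g,(\Sigma_\nu+\lambda)g\rangle,\qquad M=\frac{2+T^2/\lambda}\delta=O_p(1).\tag{4}$$

From now on, condition on covariates for which the assumptions hold. By (4), $|h_x|_\lambda^2\le MD(x)$. Cauchy–Schwarz then gives
$$D(x)^2=h_x(x)^2\le MD(x)\sum_jq_j\psi_j(x)^2,$$
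so $\int D\,d\mu\lesssim M\lambda^{-1/k}$. Since $\theta\le1+1/\delta$, (2) bounds the conditional mean of $\|\hat f-f_0+b\|^2$ by a constant times $M\lambda$. It remains to show that $\|b\|^2=O_p(\lambda)$.

### C.2 Deterministic Error

Under the cluster conditions, $L\le1/\delta$ and $\Sigma_{\nu_x}=\sum_lt_l(x)\Sigma^{(l)}$. Here $\Sigma^{(l)}$ is the part of $\Sigma_{\mu_N}$ coming from $\mathcal C_l$, and $t(x)$ lies in the cube $[\delta,1/\delta]^L$. For $t$ in this cube, put
$$G_t=\Big(\sum_lt_l\Sigma^{(l)}+\lambda\Big)^{-1},\qquad g_t=\lambda G_tf_0,$$
so that $b(x)=g_{t(x)}(x)$.

For $P\subset\{1,\dots,L\}$, let $\partial_P$ differentiate once in each $t_l$, $l\in P$. Then $\partial_Pg_t$ is a sum of $|P|!$ terms of the form $\pm\lambda G_t\Sigma^{(l_1)}G_t\cdots\Sigma^{(l_{|P|})}G_tf_0$. We have
$$\|G_t^{1/2}g\|\le\sqrt M\|g\|_K,\qquad\|G_t^{1/2}\Sigma^{(l)}G_t^{1/2}\|_{\rm op}\le\frac1\delta,\qquad\|G_t^{1/2}f_0\|_K\le\frac{\|f_0\|_K}{\sqrt\lambda},$$
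where the first bound follows from (4). Thus $\|\partial_Pg_t\|^2\lesssim M\lambda$. The fundamental theorem of calculus, applied in each coordinate, gives
$$b(x)^2\le\sup_tg_t(x)^2\lesssim\sum_P\int\{\partial_Pg_t(x)\}^2dt,$$
with a constant depending only on $\delta$. Integrating in $x$ yields $\|b\|^2\lesssim M\lambda$.

Suppose instead that $\sum_jjc_j^2/\lambda_j<\infty$. Use Cauchy–Schwarz and $\lambda/(\lambda_j+\lambda)\le(\lambda/\lambda_j)^{1/k}\lesssim j\lambda^{1/k}$ to get
$$b(x)^2\le\lambda|h_x|_\lambda^2\sum_j\frac\lambda{\lambda_j+\lambda}\frac{c_j^2}{\lambda_j}\lesssim\lambda^{1+1/k}MD(x).$$
Hence $\|b\|^2\lesssim M^2\lambda$. ∎

## D PROOF OF LEMMA 1

### D.1 Independent Errors

Fix $x$ and omit it from $h_x,\nu_x,V,W$. Let $\hat\Sigma g=n^{-1}\sum_sg(Z_s)K_{Z_s}$ and $\|g\|_n^2=\langle g,\hat\Sigma g\rangle$. Put $\hat h=(\hat\Sigma+\lambda)^{-1}K_x$ and $u=h-\hat h$.

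The normal equations give $\hat f(x)=n^{-1}\sum_sy_s^*\hat h(Z_s)$. Since $\hat\Sigma\hat h=K_x-\lambda\hat h$,
$$\hat f(x)-f_0(x)+b(x)=\lambda\langle f_0,u\rangle+\frac1n\sum_s\epsilon_s^*\hat h(Z_s),\tag{5}$$
where $\epsilon_s^*=y_s^*-f_0(Z_s)$.

Now $(\hat\Sigma+\lambda)u=(\hat\Sigma-\Sigma_\nu)h$. The right side is the centered mean of the i.i.d. vectors $h(Z_s)K_{Z_s}$, whose second moment is $W$. Square both sides and drop $\|\hat\Sigma u\|_K^2$:
$$\mathbb E\{\lambda^2\|u\|_K^2+2\lambda\|u\|_n^2\}\le W/n.\tag{6}$$
So the first term of (5) has second moment at most $\|f_0\|_K^2W/n$. Because $\hat h=h-u$ and $\mathbb E\|h\|_n^2=V$, (6) also gives
$$\frac V2-\frac W{2n\lambda}\le\mathbb E\|\hat h\|_n^2\le2V+\frac W{n\lambda}.\tag{7}$$
The second term of (5) is centered given the design. Under fresh sampling, its conditional variance is $\sigma^2\|\hat h\|_n^2/n$. This proves both claims for that scheme.

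### D.2 Repeated Observations

Under resampling, (5)–(7) still hold, but equal indices share an error. Let $i_1,\dots,i_n$ be the drawn indices. By symmetry, the second term of (5) has second moment
$$\frac{\sigma^2}n\Big\{\mathbb E\|\hat h\|_n^2+\mathbb E\sum_{s<n}1\{i_s=i_n\}\hat h(Z_n)^2\Big\}.$$
Delete the last summand of $\hat\Sigma$, keeping the factor $1/n$, to obtain $\hat\Sigma'$. Let $h'=(\hat\Sigma'+\lambda)^{-1}K_x$. Then
$$h'=\hat h+n^{-1}\hat h(Z_n)(\hat\Sigma'+\lambda)^{-1}K_{Z_n},$$
and evaluating at $Z_n$ shows that $|\hat h(Z_n)|\le|h'(Z_n)|$. Since $i_n$ is independent of the earlier draws, the second expectation is at most
$$\max_i\omega_i(x)\,\mathbb E\sum_{s<n}h'(Z_s)^2=(\theta-1)\,\mathbb E\langle h',\hat\Sigma'h'\rangle.$$
The upper bound in (7) also holds for $\mathbb E\langle h',\hat\Sigma'h'\rangle$, by the same argument. Indeed, $\mathbb E\langle h,\hat\Sigma'h\rangle\le V$ and
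$$\mathbb E\|(\hat\Sigma'-\Sigma_\nu)h\|_K^2\le\frac{(n-1)W+\|\Sigma_\nu h\|_K^2}{n^2}\le\frac Wn.\qquad∎$$

## E PROOFS OF THE PROPOSITIONS

We use the following implication, obtained by taking $g=h_x$ and applying Cauchy–Schwarz:
$$|g(x)|\le A\|g\|_{L^2(\nu_x)}+r\|g\|_K\ \text{ for all }g\in\mathscr H_K\quad\Longrightarrow\quad D(x)\le A^2+r^2/\lambda.\tag{8}$$

### E.1 Proposition 1(i)

Since $\omega_i(x)\le1$, we have $\omega_{x,j}\le\sum_i\mathbb E\psi_j^2(X_i)=N$. ∎

### E.2 Proposition 1(ii)

**The kernel.** Let $\tau(t)=\{1-8\operatorname{dist}(t,\mathbb Z)\}_+^2$ and
$$K(x,z)=2\tau(x-z)+\tau(x-z+\tfrac13)+\tau(x-z-\tfrac13).$$
The $m$-th Fourier coefficient of $\tau$ is $(v-\sin v)/(2v^3)$ with $v=\pi m/4$, and is $1/12$ for $m=0$. Passing to $K$ multiplies it by $2+2\cos(2\pi m/3)\in\{1,4\}$. So $K$ is positive definite, the $\psi_j$ are the real trigonometric basis, and $\lambda_j\asymp j^{-2}$. Also, $K(x,z)\ne0$ exactly when $\operatorname{dist}(x-z,\mathbb Z/3)<1/8$.

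**The clusters.** Optimal empirical $L$-means centers converge almost surely to the population centers if the law has a finite second moment and the population $l$-means solution is unique for each $l\le L$ (Pollard, 1981). Hence the event
$$\mathcal E=\{|C_1-\tfrac14|\le0.01,\ |C_2-\tfrac34|\le0.01\}$$
has probability tending to one. On $\mathcal E$ we have $K(C_1,C_2)=0$, so $\alpha_l(x)=K(x,C_l)/(2+2\lambda)$. The vector $\alpha(x)$ is never zero, because every $x$ is within $1/12+0.01<1/8$ of $\{C_1,C_2\}+\mathbb Z/3$.

**The hypothesis.** Clearly $\omega_{x,j}\le2$. On $\mathcal E$, the two cluster averages of $\psi_j^2$ are at least
$$N^{-1}\sum_i\psi_j^2(X_i)1\{X_i\le\tfrac14\}\quad\text{and}\quad N^{-1}\sum_i\psi_j^2(X_i)1\{X_i\ge\tfrac34\},$$
respectively. Each of these has mean $1/4$ and variance at most $1/N$. Chebyshev's inequality gives $\omega_{x,j}\ge\{\mathbb P(\mathcal E)-128/N\}/8$ for all $x,j$.

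**Inconsistency.** Let $f_0\ne0$ be smooth and supported in $U=[0.40,0.43]$. Its Fourier coefficients decay rapidly, so $f_0\in\mathscr H_K$. On $\mathcal E$, every $x\in U$ has $K(x,C_1)=0$. All draws for such $x$ come from the second cluster, where $f_0$ vanishes.

Changing the sign of all errors therefore changes the sign of $\hat f$ on $U$. For at least one of the two signs, $\|\hat f-f_0\|\ge\|f_0\|$. By symmetry of the errors,
$$\mathbb P(\|\hat f-f_0\|\ge\|f_0\|)\ge\mathbb P(\mathcal E)/2\to1/2.\qquad∎$$

For $n\le N$ and $\lambda\asymp n^{-2/3}$, this example meets every assumption of Theorem 3 except the lower bound in (3).

### E.3 Proposition 1(iii)

**The kernel.** Let $K(x,z)=\sum_Q|Q|1_Q(x)1_Q(z)$, summed over the half-open dyadic intervals $Q\subset[0,1)$. Its integral operator is $\sum_{m\ge0}4^{-m}\Pi_m$, where $\Pi_m$ averages over dyadic intervals of length $2^{-m}$. The Walsh functions are eigenfunctions, with $\lambda_j\asymp j^{-2}$. As $\psi_j^2=1$, we have $\omega_{x,j}=1$ for any weights. The definition of $K$ also gives
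$$\kappa=2,\qquad\|1_Q\|_K^2\le1/|Q|,\qquad\|K_x-K_z\|_K^2\le2|Q|\quad(x,z\in Q).$$

**The weights.** Let $L\asymp n^{1/3}$ be a power of two. Use the dyadic intervals of length $1/L$ as clusters, with their midpoints as centers. The intervals with $|Q|\le1/L$ contribute $(2/L)\mathbf I$ to $\mathbf K_c$, so $\mathbf K_c\succeq(2/L)\mathbf I$.

For $x$ in the $l$-th interval, $(K(x,C_m))_m=(\mathbf K_c-\eta\mathbf I)\mathbf e_l$ with $0\le\eta\le1/L$. Thus
$$\alpha(x)=\{\mathbf I-(\eta+L\lambda)(\mathbf K_c+L\lambda\mathbf I)^{-1}\}\mathbf e_l.$$
The symmetric matrix in braces has spectrum in $[1/(2+L^2\lambda),1]$. Hence $\alpha_l(x)\gtrsim1$ and $\|\alpha(x)\|_1\le\sqrt L$. The cluster of $x$ therefore receives probability $\gtrsim L^{-1/2}$.

**The variance.** Let $Q\subset Q'$ be the dyadic intervals containing $x$ with fixed lengths $|Q|\asymp n^{-5/12}$ and $|Q'|\asymp n^{-2/5}$. Condition on covariates for which every dyadic interval of length $|Q|$ holds between half and twice its expected count. By Chebyshev's inequality and a union bound, this fails with probability at most $4/(N|Q|^2)\to0$.

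Then $\nu_x(Q)\gtrsim\sqrt L\,|Q|\asymp n^{-1/4}$. Comparing $g(x)$ with its $\nu_x$-average over $Q$, (8) gives
$$D(x)\le1/\nu_x(Q)+2|Q|/\lambda\lesssim n^{1/4}.$$
Write $\hat f(x)=\sum_{i\le N}v_iy_i$, where the $v_i$ do not depend on the responses. Apply (2) to the target $1_{Q'}$ with no noise:
$$\mathbb E\Big(\sum_{X_i\in Q'}v_i-1\Big)^2\lesssim\frac{\lambda D(x)}{|Q'|}\lesssim n^{-1/60}.$$
With probability tending to one, this sum of at most $2N|Q'|$ coefficients exceeds $1/2$. In that case
$$\sum_iv_i^2\ge\frac1{8N|Q'|}\gtrsim n^{-0.65}\gg n^{-2/3}.$$

Given the covariates and the drawn indices, $\hat f(x)$ is Gaussian with variance $\sum_iv_i^2$. So for every $x$ and every constant $B$,
$$\mathbb P\big(\{\hat f(x)-f_0(x)\}^2\le Bn^{-2/3}\big)\to0.$$
By Fubini's theorem and Markov's inequality, the measure of the set of such $x$ tends to zero in probability. Hence $\|\hat f-f_0\|^2\ge Bn^{-2/3}/2$ with probability tending to one. ∎

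Averaging with uniform weights at worst halves $\nu_x(Q)$, so the conclusion persists. With $f_0=0$, that version meets every assumption of the last assertion of Theorem 3 except the upper bound in (3).

### E.4 Proposition 2

By (1) and the definition of $r(x)$,
$$|g(x)|\le\|\alpha(x)\|_1\int|g|\,d\nu_x+r(x)\|g\|_K.$$
So (8) gives $D(x)\le\|\alpha(x)\|_1^2+nr(x)^2$, and (2) gives the first claim.

In the example, each function $x\mapsto\min(x,C_l)$ is linear between consecutive nodes $0,C_1,\dots,C_n$ and constant after $C_n$. Hence $\alpha(x)$ consists of linear interpolation weights, and $\|\alpha(x)\|_1\le1$. Counting $K_0=0$, the approximation to $K_x$ in $r(x)$ is a convex combination of functions $K_z$ with $|z-x|\le2/n$. Since $\|K_x-K_z\|_K^2=|x-z|$, we get $r(x)^2\le2/n$.

By the binomial Chernoff bound, all clusters hold at least $n$ points with probability at least $1-ne^{-n/4}$. On that event $\theta\le2$. Integrating the first claim over $x$ and applying Markov's inequality completes the proof. ∎
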